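# A tight quadratic lower bound for cost-affine conversions of a stochastic minimax control problem on Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of the expected maximum of a cost $f$ along a controlled Markov chain with $N$ states and $N_A$ actions. Di Marco and González convert this problem into one with cumulative cost and about $(NN_A)^2$ state–action pairs. We prove that this size is optimal in the worst case, up to a constant factor, when $N_A\ge2$ is bounded by a fixed power of $N$. The bound is unconditional. It applies to every auxiliary chain or linear program whose costs are affine in $f$ and whose other data stay fixed while $f$ varies without changing the order of its values. We also obtain a tight bound for approximate conversions, when the error is polynomially small and the number of varying costs is of the order of its inverse at most. Under the Strong Exponential Time Hypothesis, the same construction gives a nearly quadratic lower bound on the computing time.

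**Key-words:** stochastic control, minimax optimization, Markov chain, state augmentation, linear programming, extension complexity.

**AMS Classification:** 93E20, 90C40, 90C05, 68Q17

## 1 The stochastic optimization problem

We ask how large an auxiliary problem with cumulative cost must be in order to replace a minimax control problem on a finite Markov chain.

We first define the admissible conversions and give upper bounds for their size. We then construct a chain in which the running maximum stores a choice that can be checked later. Together with an estimate for nonnegative factorizations, this chain yields matching lower bounds.

### Description of the problem

Let $Y$ be a controlled Markov chain with state space $\Omega$, action set $A$, transition probabilities $p_{i,j}(a)$ and a fixed initial state. We write

$$|\Omega|=N,\qquad |A|=N_A\ge 2,\qquad m=NN_A .$$

For a cost $f:\Omega\times A\to[0,1]$ and a non-anticipative policy $\alpha$, let

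$$J_f(\alpha)=\mathbb E_\alpha\Big\{\max_{n\ge0}f(Y(n),\alpha(n))\Big\},\qquad u(f)=\inf_\alpha J_f(\alpha). \tag{1}$$

Di Marco and González [4] solve (1) by adjoining to the state the variable

$$z_0=0,\qquad z_{n+1}=\max\{z_n,f(Y(n),\alpha(n))\}, \tag{2}$$

and charging $z_{n+1}-z_n$ at time $n$. The resulting problem has up to $m(m+1)$ state–action pairs, and both of their algorithms work on it.

We show that, when $N_A$ is at most polynomial in $N$, some problems admit no conversion with costs affine in $f$ and fewer than $cm^2$ pairs (Corollary 5.1). The constant $c>0$ depends only on the degree of the polynomial. The states of the conversion need not have any relation to those of $Y$.

**Remark 1.1** The variable (2), or a variant of it, is also the basis of later work on maximum costs and rewards (see [2, 13, 16]). It is explained in [13, 16] that optimal decisions depend on the past maximum, so that the usual recursion on $\Omega$ fails. This does not exclude a different auxiliary problem of size $O(m)$. We know of no earlier superlinear lower bound for that size.

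## 2 Conversions to a Markov problem

### 2.1 The admissible conversions

The transitions of the process defined by (2) depend on $f$ only through the order of its values. Once this order is fixed, the costs are affine in $f$. These are the properties that we retain.

**Definition 2.1** A *cell* is a nonempty convex set $\mathcal C$ of costs $f:\Omega\times A\to[0,1]$, open in its affine hull, whose members all order the pairs $(i,a)$ in the same way, ties included. A class of tied pairs is a *level*. A level is *free* if its value is not constant on $\mathcal C$, and *fixed* otherwise.

**Definition 2.2** A *conversion* on $\mathcal C$ is a finite controlled Markov chain with an initial state, both independent of $f\in\mathcal C$, together with nonnegative one-step costs that are affine in $f\in\mathcal C$. It has *error* $\varepsilon$ if its optimal expected total cost is within $\varepsilon$ of $u(f)$ for every $f\in\mathcal C$. It is *exact* if $\varepsilon=0$. Its *size* is its number of state–action pairs.

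**Definition 2.3** A *linear formulation* on $\mathcal C$ consists of a polyhedron $Q$, independent of $f\in\mathcal C$, and a function $L(\xi,f)$ that is affine in each argument. It has *error* $\varepsilon$ if

$$\hat u(f)=\min_{\xi\in Q}L(\xi,f)$$

exists and is within $\varepsilon$ of $u(f)$ for every $f\in\mathcal C$. Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted.

**Remark 2.1** These objects may depend arbitrarily on the original chain and on the cell, and the work needed to find them is not counted. Some restriction on the dependence on $f$ is necessary, since otherwise a single step of cost $u(f)$ would be a conversion.

**Proposition 2.1** *A conversion of size $r$ yields a linear formulation of size at most $r$ with the same error.*

**Proof.** Let $\tilde p$, $c_f$ and $j_0$ be the transitions, costs and initial state of the conversion. Let $v$ be its value function and $v_n$ its value function with horizon $n$. Since the chain is finite and the costs are nonnegative, $v_n\uparrow v$ and an optimal stationary policy exists (see [11]).

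Let $R$ be the largest set of states each of which has an action that keeps the chain in $R$ and costs zero for all $f\in\mathcal C$. Let $Q$ be the set of vectors $\xi\ge0$, indexed by the pairs $(j,a)$ with $j\notin R$, such that

$$\sum_a\xi(j',a)-\sum_{j,a}\xi(j,a)\,\tilde p_{j,j'}(a)=\mathbf 1_{\{j'=j_0\}}\qquad\forall\,j'\notin R .$$

Put $L(\xi,f)=\sum_{j,a}\xi(j,a)c_f(j,a)$.

The function $v_n$ vanishes on $R$ and satisfies

$$v_n(j)\le v_{n+1}(j)\le c_f(j,a)+\sum_{j'}\tilde p_{j,j'}(a)v_n(j').$$

Multiplying by $\xi(j,a)$ and summing gives $v_n(j_0)\le L(\xi,f)$ for every $\xi\in Q$. Hence $v(j_0)\le L(\xi,f)$.

Conversely, fix $f$ and an optimal stationary policy. Its cost is finite, so $c_f$ vanishes on every recurrent class that it reaches. A nonnegative affine function that vanishes at one point of a cell vanishes on the whole cell. These classes therefore lie in $R$, and the policy enters $R$ in finite expected time. Its expected numbers of visits to the pairs before that time form a point $\xi\in Q$ with $L(\xi,f)\le v(j_0)$. □

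### 2.2 Upper bounds

**Proposition 2.2** *Every cell has an exact conversion of size at most $m(m+1)$. For an integer $K\ge1$, a cell with at most $K$ free levels has a conversion with error $1/K$ and size at most $m(3K+1)$.*

**Proof.** The first assertion is the construction of [4]. Adjoin to the state the highest level met so far, starting from an additional lowest level of value $0$. Each step costs either zero or the difference between the values of two specified levels. These costs are affine on the cell, and their sum is the maximum in (1).

For the second assertion, divide $[0,1]$ into $K$ intervals of length $1/K$. Cut the ordered list of levels into blocks, each consisting of one free level or of a maximal run of consecutive fixed levels lying in the same interval. There are at most $3K$ blocks. Replacing each value by the smallest one in its block changes $f$, and hence $u(f)$, by at most $1/K$. Now apply the first construction to the blocks. □

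## 3 A chain that checks its own history

### 3.1 Construction of the chain

The controller will choose a pair $(x,y)$ and then answer a random question about $x$. At that moment $x$ is recorded only in the running maximum. We arrange the costs so that it is optimal to answer truthfully.

Let $\mathcal X,\mathcal Y$ be nonempty finite sets. For $\ell=1,\dots,d$, let $\varphi_\ell:\mathcal X\to U_\ell$ and $\psi_\ell:\mathcal Y\to V_\ell$ be surjective maps. Put

$$\mathcal O=\{(\ell,g,h):1\le\ell\le d,\ g\in U_\ell,\ h\in V_\ell\},\qquad D=|\mathcal O| .$$

For $\theta\in(-1,1)^{\mathcal O}$, define

$$\Theta_\theta(x,y)=\frac1d\sum_{\ell=1}^d\theta\big(\ell,\varphi_\ell(x),\psi_\ell(y)\big). \tag{3}$$

Fix an integer $K\ge\max\{|\mathcal X|,D\}$ and a number $0<\eta\le 1/(8K)$. Assign distinct numbers $s_x$ to the points $x\in\mathcal X$, and distinct numbers $e_o$ to the points $o\in\mathcal O$, with

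$$s_x\in\Big\{1-\frac j{4K}:1\le j\le K\Big\},\qquad e_o\in\Big\{\frac14+\frac j{4K}:1\le j\le K\Big\}.$$

Thus $3/4\le s_x<1$ and $1/4<e_o\le1/2$.

The chain has the following absorbing states, at which all actions have the same cost:

- a state $\bot$ of cost $0$;
- a state $\top$ of cost $1$;
- for each $o\in\mathcal O$, a state $o$ of cost $1-e_o(1-\eta\theta(o))$.

The rest of the chain consists of *menus*, at each of which the controller selects one option. The process starts at menu I. In each row of the table, the remaining probability goes to $\top$.

| Menu | Options | Cost | Transitions and their probabilities |
|---|---|---|---|
| I | $x\in\mathcal X$ | $1-s_x^2$ | to II: $1/2$; to $\bot$: $(1-s_x)/(8s_x^2)$ |
| II | $y\in\mathcal Y$ | $0$ | to $\mathrm{III}(\ell,\psi_\ell(y))$: $1/d$ for each $\ell$ |
| $\mathrm{III}(\ell,h)$, $h\in V_\ell$ | $g\in U_\ell$ | $0$ | to $\mathrm{IV}(\ell,g)$: $1/2$; to $o=(\ell,g,h)$: $1/(8e_o)$ |
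| $\mathrm{IV}(\ell,g)$, $g\in U_\ell$ | $x'\in\varphi_\ell^{-1}(g)$ | $1-s_{x'}^2$ | to $\bot$: $1/(2s_{x'})$ |

By the bounds on $s_x$ and $e_o$, the probabilities in each row sum to at most one.

We realize a menu as a list of states. Each state offers up to $N_A-1$ options. Each state except the last also has an action of cost zero leading to the next one. Unused actions duplicate an option. A menu with $k$ options then takes $\lceil k/(N_A-1)\rceil\le1+2k/N_A$ states.

There are at most $2+2D$ menus, with $(d+1)|\mathcal X|+|\mathcal Y|+D$ options in all, and there are $D+2$ absorbing states. The number of states is therefore at most

$$4+4D+\frac{2\big((d+1)|\mathcal X|+|\mathcal Y|\big)}{N_A}. \tag{4}$$

Apart from its absorbing states, the chain is acyclic. Its transitions depend neither on $\theta$ nor on $\eta$. We denote its cost by $f_\theta$.

### 3.2 The optimal cost

**Proposition 3.1** *The costs $f_\theta$, $\theta\in(-1,1)^{\mathcal O}$, form a cell with $D$ free levels, and*

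$$u(f_\theta)=\frac{13}{16}+\frac{\eta}{16}\min_{(x,y)\in\mathcal X\times\mathcal Y}\Theta_\theta(x,y). \tag{5}$$

**Proof.** The costs in the menus lie in $[0,7/16]$. The cost of the state $o$ lies in $(7/16,1)$ and differs from $1-e_o$ by less than $1/(16K)$. Since the numbers $e_o$ are at least $1/(4K)$ apart, the order does not depend on $\theta$. This proves the first assertion.

A randomized policy is a mixture of deterministic ones. The cost of a deterministic policy is determined by its choices $x,y$ at menus I and II, and by its choices $g_\ell,x_\ell$ at menus III and IV when the index $\ell$ is drawn.

The quantity $1-\max_n f_\theta(Y(n),\alpha(n))$ equals

- $0$ if the trajectory ends at $\top$;
- $s_x^2$ if it goes from I to $\bot$;
- $e_o(1-\eta\theta(o))$ if it ends at $o$;
- $\min\{s_x^2,s_{x_\ell}^2\}$ if it goes from IV to $\bot$.

The cost $J$ of the policy therefore satisfies

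$$1-J=\frac{1-s_x}{8}+\frac1{2d}\sum_{\ell=1}^d\left[\frac{1-\eta\,\theta(\ell,g_\ell,\psi_\ell(y))}{8}+\frac{\min\{s_x^2,s_{x_\ell}^2\}}{4s_{x_\ell}}\right].$$

Put $\rho(x,x')=\min\{s_x/s_{x'},\,s_{x'}/s_x\}$. Then $\min\{s_x^2,s_{x'}^2\}/s_{x'}=s_x\rho(x,x')$, and so

$$J=\frac{13}{16}+\frac1d\sum_{\ell=1}^d\left[\frac\eta{16}\,\theta(\ell,g_\ell,\psi_\ell(y))+\frac{s_x}{8}\big(1-\rho(x,x_\ell)\big)\right]. \tag{6}$$

If $x_\ell=x$, the second term in the bracket is zero. Otherwise $1-\rho(x,x_\ell)\ge1/(4K)$, and that term is at least $3/(128K)$. On the other hand, changing $g_\ell$ alters the first term by less than $\eta/8\le2/(128K)$.

For given $x,y$, each bracket is thus minimized by $g_\ell=\varphi_\ell(x)$ and $x_\ell=x$. Substitution in (6) gives (5). □

## 4 An estimate for nonnegative factorizations

The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative matrices of rank one of which it is the sum.

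Let $B\ge2$, and let $\Gamma=\Gamma_1\times\dots\times\Gamma_B$ be a product of nonempty finite sets. For $\gamma\in\Gamma$ and a family $w=(w_1,\dots,w_B)$ of maps $w_b:\Gamma_b\to\{0,1\}$, put

$$H(\gamma,w)=\sum_{b=1}^B w_b(\gamma_b).$$

We show that every nonnegative matrix close to $(H-1)^2$ has nonnegative rank proportional to $|\Gamma|$. Throughout this section, the values $w_b(j)$ are independent uniform bits.

**Remark 4.1** The matrix $(H-1)^2$ is a submatrix of the unique disjointness matrix used in [1, 6]. Unbalanced versions of this kind were studied in [9]. We follow Razborov's corruption method [10], in the form of the hyperplane separation bound (see [12]). Matrices of small rank and full or nearly full nonnegative rank are obtained in [5, 8] by arguments based on exact zeros. Here we need an estimate that tolerates errors and loses only a constant factor, and we prove it directly.

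**Lemma 4.1** *There is a constant $C_B$, depending only on $B$, with the following property. Let $G\subset\Gamma$, and for $k=0,1$ let $n_k=|\{\gamma\in G:H(\gamma,w)=k\}|$. Then*

$$\mathbb E\,(n_0-8Bn_1)^+\le C_B .$$

**Proof.** Fix an integer $t\ge1$. We first prove that

$$P\{n_0>2t^B,\ n_0>8Bn_1\}\le B\,e^{-t/(32B)}. \tag{7}$$

For each $b$, define

$$G_b=\{\gamma\in G:\ w_{b'}(\gamma_{b'})=0\ \ \forall\,b'\ne b\},\qquad \mu_b(j)=|\{\gamma\in G_b:\gamma_b=j\}| .$$

Call $j\in\Gamma_b$ *heavy* if $\mu_b(j)>|G_b|/t$, and *light* otherwise. There are at most $t$ heavy elements in $\Gamma_b$. Let $\Lambda_b$ be the sum of $\mu_b(j)$ over the light $j$. None of these objects depends on $w_b$.

Let $E_b$ be the event that

$$|G_b|<4B\Lambda_b\qquad\text{and}\qquad\sum_{j\text{ light}}\mu_b(j)\,w_b(j)\le\frac{\Lambda_b}4. \tag{8}$$

Condition on all the maps except $w_b$, and suppose that the first inequality holds. Then $\Lambda_b>0$ and

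$$\sum_{j\text{ light}}\mu_b(j)^2\le\frac{\Lambda_b|G_b|}{t}\le\frac{4B\Lambda_b^2}{t}.$$

The sum in (8) has independent terms and mean $\Lambda_b/2$. By Hoeffding's inequality [7], the conditional probability of $E_b$ is at most

$$\exp\Big(-\frac{2(\Lambda_b/4)^2}{4B\Lambda_b^2/t}\Big)=e^{-t/(32B)}.$$

Hence $P(E_b)\le e^{-t/(32B)}$.

Now suppose that the event in (7) occurs. The $n_0$ points of $G$ with $H=0$ belong to every $G_b$. At most $t^B<n_0/2$ of them have all their coordinates heavy. So $\Lambda_b>n_0/(2B)$ for some $b$. For this $b$,

$$|G_b|\le n_0+n_1<2n_0<4B\Lambda_b .$$

Moreover, a point of $G_b$ with $w_b(\gamma_b)=1$ has $H=1$. The sum in (8) is therefore at most $n_1<n_0/(8B)<\Lambda_b/4$. Thus $E_b$ occurs, and (7) follows.

Finally, either $n_0\le2$, or $2t^B<n_0\le2(t+1)^B$ for some $t\ge1$. By (7), we may take

$$C_B=2+2B\sum_{t\ge1}(t+1)^Be^{-t/(32B)}<\infty. \qquad\square$$

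**Proposition 4.1** *Let $S$ be a nonnegative matrix such that*

$$\big|S(\gamma,w)-(H(\gamma,w)-1)^2\big|\le\frac1{18B^2}\qquad\forall\,\gamma,w. \tag{9}$$

*Then its nonnegative rank is at least $|\Gamma|/(2^{B+1}B^2C_B)$.*

**Proof.** Put $W=\mathbf 1_{\{H=0\}}-8B\,\mathbf 1_{\{H=1\}}$. For each $\gamma$, we have $P\{H=0\}=2^{-B}$ and $P\{H=1\}=B2^{-B}$. By (9),

$$\sum_\gamma\mathbb E\{W(\gamma,w)S(\gamma,w)\}\ge\frac{|\Gamma|}{2^B}\Big(1-\frac{1+8B^2}{18B^2}\Big)\ge\frac{|\Gamma|}{2^{B+1}}. \tag{10}$$

Write $S(\gamma,w)=\sum_{k=1}^r\sigma_k(\gamma)\lambda_k(w)$ with nonnegative factors, normalized so that $\max_\gamma\sigma_k(\gamma)=1$. Since $S\le B^2$, we have $\lambda_k\le B^2$. Also,

$$\sum_\gamma\sigma_k(\gamma)W(\gamma,w)=\int_0^1\sum_{\gamma:\,\sigma_k(\gamma)>\tau}W(\gamma,w)\,d\tau .$$

The integrand is $n_0-8Bn_1$ for the set $G=\{\sigma_k>\tau\}$. By Lemma 4.1, each of the $r$ terms contributes at most $B^2C_B$ to the left side of (10). Therefore $rB^2C_B\ge|\Gamma|/2^{B+1}$. □

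## 5 Lower bounds for the computation of the function $u$

### 5.1 The size of a conversion

We combine the two preceding sections by means of Yannakakis' factorization argument [15], which was extended to approximate formulations in [1].

**Theorem 5.1** *For every $\delta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $N_A\ge2$ and $K$ be integers such that, with $m=NN_A$,*

$$N\ge m^\delta,\qquad m^\delta\le K\le m .$$

*Then there are a chain with $N$ states and $N_A$ actions, and a cell with at most $K$ free levels, on which every linear formulation with error at most $c/K$ has size at least $cmK$. The same holds for every conversion with that error.*

*The chain is acyclic apart from its absorbing states, and the number of successors of each state–action pair is bounded in terms of $\delta$.*

**Proof.** By Proposition 2.1, it suffices to treat linear formulations.

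*Step 1: choice of the chain.* Put $B=2\lceil2/\delta\rceil$ and $d=B(B-1)/2$. Choose $\beta>0$, depending only on $\delta$, such that $d\beta^{4/B}\le1/16$ and $(d+2)\beta\le1/8$. Let

$$q_1=\lfloor(\beta K)^{2/B}\rfloor,\qquad q_2=\lfloor(\beta m)^{2/B}\rfloor,$$

$$\mathcal X=\{1,\dots,q_1\}^{B/2},\qquad \mathcal Y=\{1,\dots,q_2\}^{B/2}.$$

We regard $\Gamma=\mathcal X\times\mathcal Y$ as a product of $B$ sets. Since $K\ge N^\delta$, we have $\beta K\ge1$ when $N_0$ is large, and then

$$|\Gamma|\ge2^{-B}\beta^2mK. \tag{11}$$

Let $\ell$ range over the $d$ pairs $\{b,b'\}$ of coordinates. For $\gamma=(x,y)$, let $\varphi_\ell(x)$ list those of $\gamma_b,\gamma_{b'}$ that belong to $x$, and let $\psi_\ell(y)$ list those that belong to $y$. Either list may be empty. An element of $\mathcal O$ is then a pair of coordinates together with their two values. Since $4/B\le\delta$,

$$D\le dq_2^2\le d\beta^{4/B}m^\delta\le\frac{\min\{N,K\}}{16}.$$

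Also $|\mathcal X|\le\beta K$ and $|\mathcal Y|\le\beta m$. The construction of Section 3 therefore applies, with $\eta=1/(8K)$. By (4), it uses at most

$$4+\frac N4+2(d+2)\beta N\le4+\frac N2\le N$$

states. We add isolated absorbing states of cost zero to obtain exactly $N$. Each state–action pair has at most $d$ successors.

*Step 2: choice of the costs.* For each $w$ as in Section 4, define $\theta^w$ as follows. At the element of $\mathcal O$ with coordinates $b,b'$ and values $j,j'$, it equals

$$\frac13\left[\frac1d-\frac{w_b(j)+w_{b'}(j')}{B-1}+2w_b(j)w_{b'}(j')\right].$$

This number lies in $(-1,1)$. For a given $\gamma$, the sum of the brackets over all pairs of coordinates is $1-H+H(H-1)=(H-1)^2$.

Put $J_\gamma(\theta)=\frac{13}{16}+\frac\eta{16}\Theta_\theta(\gamma)$ and $\kappa=\eta/(48d)$. By (3) and (5),

$$u(f_\theta)=\min_\gamma J_\gamma(\theta),\qquad J_\gamma(\theta^w)=\frac{13}{16}+\kappa\,(H(\gamma,w)-1)^2. \tag{12}$$

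*Step 3: a point of $Q$ for each $\gamma$.* Let $(Q,L)$ be a linear formulation on the cell $\{f_\theta\}$, of size $r$ and error

$$\varepsilon\le\frac{\kappa}{36B^2}=\frac{\eta}{1728\,dB^2}. \tag{13}$$

Let $T$ be the finite set of all vectors $\pm\theta^w$. Fix $\gamma$ and put $\Delta(\xi,\theta)=L(\xi,f_\theta)-J_\gamma(\theta)$. This function is affine in each argument. By linear programming duality and (12),

$$\min_{\xi\in Q}\ \max_{\theta\in T}\Delta(\xi,\theta)=\max_{\theta\in\operatorname{conv}T}\big(\hat u(f_\theta)-J_\gamma(\theta)\big)\le\varepsilon .$$

Let $\xi_\gamma$ attain the minimum. Since $J_\gamma(0)=u(f_0)$, we have $\Delta(\xi_\gamma,0)\ge-\varepsilon$. For $\theta\in T$, it follows that

$$\Delta(\xi_\gamma,\theta)=2\Delta(\xi_\gamma,0)-\Delta(\xi_\gamma,-\theta)\ge-3\varepsilon .$$

Thus

$$-3\varepsilon\le L(\xi_\gamma,f_{\theta^w})-J_\gamma(\theta^w)\le\varepsilon\qquad\forall\,\gamma,w. \tag{14}$$

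*Step 4: the factorization.* Define

$$S(\gamma,w)=\frac1\kappa\Big(L(\xi_\gamma,f_{\theta^w})-\frac{13}{16}+\varepsilon\Big).$$

By (12) and (14), $S$ differs from $(H-1)^2$ by at most $2\varepsilon/\kappa$. By (13), it satisfies (9).

Let $\pi_k(\xi)\ge0$, $k=1,\dots,r$, be the inequalities describing $Q$. By duality, for each $w$ there are multipliers $\lambda_k(w)\ge0$ such that

$$L(\xi,f_{\theta^w})-\hat u(f_{\theta^w})=\sum_{k=1}^r\pi_k(\xi)\lambda_k(w)\qquad\forall\,\xi\in Q .$$

Consequently,

$$\kappa S(\gamma,w)=\sum_{k=1}^r\pi_k(\xi_\gamma)\lambda_k(w)+\Big(\hat u(f_{\theta^w})-\frac{13}{16}+\varepsilon\Big).$$

The last term depends only on $w$. It is nonnegative because $u(f_{\theta^w})\ge13/16$ by (12). Hence $S$ is nonnegative and has nonnegative rank at most $r+1$. Proposition 4.1 and (11) give

$$r+1\ge\frac{\beta^2\,mK}{2^{2B+1}B^2C_B}.$$

The right side of (13) is a constant depending on $\delta$, divided by $K$. The theorem follows by taking $c$ small and $N_0$ large. □

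**Corollary 5.1** *For every $C>0$ there is $c>0$ such that, if $N$ is large and $2\le N_A\le N^C$, some chain with $N$ states and $N_A$ actions has a cell on which every exact conversion has size at least $cN^2N_A^2$. If the conversion has at most $N_A$ actions at each state, it has at least $cN^2N_A$ states.*

**Proof.** Apply Theorem 5.1 with $\delta=1/(C+1)$ and $K=m$. □

The conversion of [4] has at most $(NN_A+1)N$ states, with $N_A$ actions at each. It therefore meets both bounds of the corollary up to a constant factor. Theorem 5.1 is also tight for the other admissible values of $K$: Proposition 2.2, applied with $\lceil K/c\rceil$, gives error $c/K$ and size $O(mK)$.

**Remark 5.1** When $\varepsilon=0$, the proof works with arbitrarily small $\eta$, and the transitions do not change. So there are a single chain and a single cost $f_0$ for which the bound $cm^2$ holds on every open convex neighborhood of $f_0$ in the cell. Building the conversion with full knowledge of $f_0$ does not help, if it must remain exact under small changes of the terminal costs.

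**Remark 5.2** The affinity of $L$ in $f$ is used only in Step 3. Suppose instead that each policy $\alpha$ is represented by a point $\xi_\alpha\in Q$, independent of $f$, with $|L(\xi_\alpha,f)-J_f(\alpha)|\le\varepsilon$. Then (14) follows directly from (6). For such formulations, Theorem 5.1 holds with arbitrary dependence of $L$ on $f$.

### 5.2 The computing time

Let $I$ be the number of nonzero transition probabilities of a chain that is acyclic apart from its absorbing states. Rounding $f$ and applying backward induction to the problem of [4] gives $u(f)$ with error $\varepsilon\le1$ in $O(I/\varepsilon)$ arithmetic operations.

The chain of Section 3 shows that, under a standard hypothesis, other methods cannot be substantially faster. We use the following consequence of [14]. Under the Strong Exponential Time Hypothesis (SETH), for every $\tau>0$ there is $C$ such that no algorithm decides in time $O(n^{2-\tau})$ whether two lists of $n$ vectors in $\{0,1\}^{\lceil C\log n\rceil}$ contain an orthogonal pair, one vector from each list. Reductions from this problem to other objectives on controlled chains appear in [3].

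**Theorem 5.2** *Assume SETH, and let $0<b<a\le1$. No algorithm computes $u(f)$ with error $I^{-a}$ in time $O(I^{1+a-b})$ for all chains with two actions that are acyclic apart from their absorbing states and have rational data of $O(\log I)$ bits.*

**Proof.** Suppose that such an algorithm exists. Take two lists of $n$ vectors of dimension $d=\lceil C\log n\rceil$, with $C$ fixed. Split the first list into $\lceil n/K\rceil$ blocks of at most $K=\lceil n^{a-b/2}\rceil$ vectors.

For each block $\mathcal X$, apply Section 3 with $N_A=2$, $\eta=1/(8K)$, and $\mathcal Y$ equal to the second list. Let $\varphi_\ell$ and $\psi_\ell$ be the $\ell$-th coordinates, and let $\theta(\ell,g,h)=gh/2$. For large $n$, we have $D\le4d\le K$ and $n\le I=O(n\log n)$.

By (5), the optimal cost equals $13/16$ if $\mathcal X\times\mathcal Y$ contains an orthogonal pair. Otherwise it is at least $13/16+1/(256\,dK)$. This gap exceeds $2I^{-a}$ for large $n$, so the algorithm distinguishes the two cases.

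Constructing and solving the problems for all blocks takes time $n^{2-b/2}(\log n)^{O(1)}$. This holds for every fixed $C$, which contradicts SETH. □

## 6 Conclusion

When the number of actions is at most polynomial in the number of states, the auxiliary problem of Di Marco and González has the smallest possible worst-case size, up to a constant factor, among all cost-affine conversions and linear formulations. In the range of Theorem 5.1, rounding the auxiliary variable is optimal in the same sense. Both lower bounds already hold for acyclic chains in which only terminal costs vary.

Two cases are not settled by these results:

- a fixed number of states with $N_A\to\infty$, since our constants deteriorate as $\delta\to0$;
- nonlinear convex formulations, such as semidefinite programs, to which Proposition 4.1 does not apply.
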